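# The Critical Dimension of Projection Pursuit for Every Planted Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection pursuit looks for a direction in which high-dimensional data is not Gaussian. We determine when this can be done efficiently in the planted vector setting, for every planted distribution with second moment at most one. The distribution may be heavy-tailed and may depend on the dimension. If $K_n(a)$ is the negentropy of a projection that has correlation $a$ with the signal, then the critical dimension for $n$ samples and time $e^{\ell}$ is

$$d_\ell(n)=\inf_{0<a\le 1/2}\frac{\ell+nK_n(a)}{a^4},$$

up to logarithmic factors. Below it, one gradient-based algorithm recovers the signal without knowing the distribution, in nearly linear time when $\ell=1$. Above it, and given a small fraction of background samples, every sum of functions of $\ell$ samples has trivial error. The formula also reveals mixtures whose recovery threshold is polynomially larger than both the detection threshold and the statistical threshold.

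## 1 Introduction

Projection pursuit [10, 15] scores each direction by how far the projected data is from Gaussian, and then optimizes the score. Classical scores, or projection indices, include skewness, kurtosis and negentropy. A user must decide which index to optimize, and needs to know how many samples the optimization requires.

These questions are usually studied in the planted vector setting, also called non-Gaussian component analysis [1]. The data follows a distribution $\mathcal F$ along one unknown direction of $\mathbb R^d$ and is Gaussian in the others. Methods that cover broad classes of $\mathcal F$ have polynomial sample bounds without matching lower bounds [11, 23]. Sharp rates are known for particular families. Mao and Wein [19] obtain $d^2p^2$ for $p$-sparse vectors. Dudeja and Hsu [8] obtain $d^{k/2}$ under regularity assumptions when the first non-Gaussian moment has order $k$. Guruswami, Hsieh and Raghavendra [12] trade samples for subexponential time in the sparse case. There is a parallel theory for single-index models [6, 17].

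Eppert, Mukherjee and Ghoshdastidar [9] study gradient ascent for two clusters of weights $p$ and $1-p$. They show that $\widetilde O(d^2p^2)$ samples suffice, prove a low-degree lower bound of $d^{3/2}p$, and leave the gap open. They also observe that the general bound of [8] stops applying when $p$ shrinks with $d$. This raises a broader question: when $\mathcal F$ depends on $d$, which property of $\mathcal F$ decides the difficulty?

Moments cannot be the answer, since they may be infinite or dominated by values that are never sampled. The lower bounds in [8, 9, 17, 19] that use low-degree polynomials also concern detection. We will see that detection can give the wrong exponent for recovery.

### 1.1 Our Contributions

We answer the question with the formula in the abstract.

- **An algorithm for every distribution** (Theorem 1). Gradient ascent reaches $d_\ell(n)$ if it selects a new projection index at each step. This holds from nearly linear time up to exponential time.
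- **A matching lower bound for recovery** (Theorem 2). It holds for each individual $\mathcal F$, and the degree matches the logarithm of the running time.
- **Consequences** (Corollaries 1 and 2). The gap in [9] closes as a special case. We also give a four-point distribution for which detection and inefficient recovery need $\widetilde O(d)$ samples, while the recovery threshold is $d^{11/9}$.

Several ingredients come from earlier work. Fresh mini-batches, Riemannian gradients and initialization from samples follow [9]. The use of many nonlinearities goes back to [1]. Our fast initialization is a partial trace estimator, and the role of correlation $d^{-1/4}$ is known from such estimators [5, 6, 14]. Trading signal strength for subexponential time is familiar from tensor PCA [25].

The lower bound adapts the cumulant method of Schramm and Wein [22] to a class of functions used for testing in [3, 18]. Tsirkas, Wang and Zadik [24] relate low-degree estimation to the Franz–Parisi potential, which $da^4-nK_n(a)$ resembles. Their results concern Gaussian additive models with nonnegative cumulants, and our model has neither property.

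### 1.2 Document Structure

Section 2 gives the model, the algorithm, its guarantee and the applications. Section 3 gives the lower bound. All proofs are in Appendices A to D.

## 2 Main Results

Throughout, $n$ and $\ell$ are positive integers, $L=\lceil\log(nd)\rceil$, and $C$ is a sufficiently large absolute constant. The dimension $d$, and hence $L$, exceeds a large absolute constant. The notation $O(\cdot)$ hides absolute constants, while $\widetilde O(\cdot)$ and $\approx$ hide absolute powers of $L$. The letter $Z$ denotes a standard normal variable independent of everything else. Norms of matrices and tensors are Frobenius norms.

### 2.1 Setup

**Definition 1 (Planted Vector Setting).** Let $\mathcal F$ be a distribution on $\mathbb R$ with second moment at most one. Let $u\in\mathbb S_{d-1}$ and $\delta\in[0,1/2]$. The samples are independent copies of

$$x=\nu u+(I-uu^\top)g,\qquad \nu\sim(1-\delta)\mathcal F+\delta\,\mathcal N(0,1),\quad g\sim\mathcal N(0,I_d),$$

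with $\nu$ and $g$ independent. The *overlap* of a vector $v\ne0$ is $|\langle v,u\rangle|/\|v\|$.

Thus a fraction $\delta$ of the samples is Gaussian background. The model of [9] has $\delta=0$.

**Definition 2 (Critical Dimension).** Let $\xi\sim\mathcal F$ and $t_n=\sup\{t:\mathbb P(|\xi|\ge t)\ge 1/n\}$. Let $\bar\xi$ be $\xi$ clipped to $[-t_n,t_n]$. Put

$$K_n(a)=\mathrm{KL}\Big(a\bar\xi+\sqrt{1-a^2}\,Z\ \Big\|\ \mathcal N(0,1)\Big),\qquad d_\ell(n)=\inf_{0<a\le1/2}\frac{\ell+nK_n(a)}{a^4}.$$

Clipping removes the influence of values too rare to appear among $n$ samples. When $\bar\xi$ is standardized, $K_n(a)$ is the classical negentropy of a projection with overlap $a$.

### 2.2 Gradient-Based Algorithm

Let $H_k$ be the monic probabilists' Hermite polynomials and let $h_k=H_k/\sqrt{k!}$. We use the $2L$ projection indices $\phi$ with derivatives

$$\phi'(y)=H_{k-1}(y)\,\mathbf 1\{|y|\le 2L^3\}\quad\text{or}\quad \phi'(y)=\operatorname{sign}(y)\,\mathbf 1\{|y|\ge 2^k\},\qquad 1\le k\le L.$$

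The first kind responds to moments and the second to tails. We choose among them by comparing gradients from independent batches. Their noise is nearly orthogonal, so they agree only if both point towards the signal. Zero vectors are discarded throughout.

**Algorithm 1: Ascent from a unit vector $v_0$.** For $t=1,\dots,L$:

1. Draw two fresh batches of $nL$ samples.
2. For each batch and each index $\phi$, normalize the gradient $(I-v_{t-1}v_{t-1}^\top)\sum_i\phi'(\langle v_{t-1},x_i\rangle)x_i$.
3. Among pairs with one gradient from each batch, take the pair with the largest absolute inner product. Let $v_t$ be its first member.

Return $\operatorname{span}(v_0,\dots,v_L)$.

The initialization has two modes. In the *fast mode*, $\ell\le L^{30}$, put $T=1$. In the *slow mode*, $\ell>L^{30}$, let $T$ be the smallest even integer with $T\ge\ell/L^{10}$.

A *block* consists of $m=\lceil n/T\rceil$ samples. To *perturb* it, replace each $x_i$ by $(x_i+g_i)/\sqrt2$ with fresh $g_i\sim\mathcal N(0,I_d)$. A perturbed block and a degree $k$ define the homogeneous polynomial

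$$S(v)=\frac1m\sum_{i=1}^m\|v\|^k\,h_k\big(\langle v,x_i\rangle/\|v\|\big).$$

We write $\mathbb E_v$ for integration over $v\sim\mathcal N(0,I_d)$.

**Algorithm 2: List of initializations.**

1. Draw $nL^4$ samples. In the fast mode, list the longest one. In the slow mode, list all signed sums of at most $T$ of them.
2. For all $1\le k,t\le L$, form a set of matrices $\mathcal M_{k,t}$ from fresh samples, using degree $k$.
   - *Fast mode.* Perturb one block. Put $\mathbb E_v[(vv^\top-I)S(v)]$ in $\mathcal M_{k,t}$, and list the vector $\mathbb E_v[vS(v)]$.
   - *Slow mode.* Draw $2T$ blocks and make $\lceil e^{16LT}\rceil$ independent perturbations of them. For each perturbation and each choice of $T$ blocks, put $\mathbb E_v[vv^\top S_1(v)\cdots S_T(v)]$ in $\mathcal M_{k,t}$.
3. Draw $z\sim\mathcal N(0,I_d)$. For all $k,t$ and all choices $M_i\in\mathcal M_{k,i}$, list $M_tz$ and $M_t\cdots M_1z$.

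**Algorithm 3: Adaptive projection pursuit.** Run Algorithm 2. Then run Algorithm 1 from every normalized vector on the list, sharing the same fresh batches among all starting points. Repeat this whole procedure once, independently. Choose a unit vector $\hat u$ in a subspace from the first run, and a unit vector $\hat u'$ in a subspace from the second, to maximize $\langle\hat u,\hat u'\rangle$. Return $\hat u$.

### 2.3 Sample Complexity Bounds

Assume that

$$\ell\le d\qquad\text{and}\qquad L^C\le d\le d_\ell(n)/L^C. \tag{1}$$

Define $a_0$ by $da_0^4=\max\{L^4,\ell/L^{26}\}$, and write $Q(s)=\mathbb P(|\nu|\ge s)$. The next lemma says that at every overlap above $a_0$, either a tail or a truncated moment carries enough signal.

**Lemma 1.** *Assume (1). Let $a\in[a_0,1]$ and $R=L^3/a$. At least one of the following holds.*

- **(T)** *Some $s\in[R,\sqrt n]$ satisfies $nQ(s)\ge1/2$ and $nQ(s)s^2\ge L^{10}da^2$.*
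- **(M)** *We have $nQ(R)\le L^7da^4$. Moreover, for some $1\le k\le L$, the number $\lambda=\mathbb E[h_k(\nu);|\nu|<R]$ satisfies $n\lambda^2a^{2k}\ge L^{50k}da^4$.*

**Theorem 1.** *Assume (1). For every $u$ and every $\delta\in[0,1/2]$, Algorithm 3 returns $\hat u$ with $|\langle\hat u,u\rangle|\ge1-1/L$ with probability $1-O(1/L)$. It uses $O(nL^4)$ samples and $\widetilde O(nd)+e^\ell$ arithmetic operations. It does not depend on $\mathcal F$ or $\delta$.*

Lemma 1 is proved in Appendix A and Theorem 1 in Appendix B.

### 2.4 Application to Imbalanced Clusters and Sparse Vectors

The distribution $\mathcal B(p)$ takes the value $\sqrt{(1-p)/p}$ with probability $p$ and the value $-\sqrt{p/(1-p)}$ otherwise. The distribution $\mathcal{BR}(p)$ takes each value $\pm p^{-1/2}$ with probability $p/2$ and is zero otherwise.

**Corollary 1.** *Let $1/n\le p\le1/4$ and $\ell\le n$. Then*

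$$d_\ell(n)\approx\min\{n,\ \ell^{1/3}(n/p)^{2/3}\}\ \text{ for }\mathcal B(p),\qquad d_\ell(n)\approx\min\{n,\ \sqrt{\ell n}/p\}\ \text{ for }\mathcal{BR}(p).$$

For $p\ge1/d$, the corresponding sample sizes are $d+d^{3/2}p/\sqrt\ell$ and $d+d^2p^2/\ell$. At $\ell=1$ and $p\ge d^{-1/2}$, they improve the bounds $d^2p^2$ and $d^3p^4$ of [9] to the low-degree thresholds of [9] and [19].

### 2.5 Application to Clusters with Rare Outliers

Let $\mathcal F$ take each value $\pm d^{1/3}$ with probability $1/(2d)$. Otherwise let it be uniform on $\{\pm\sigma\}$, with $\sigma$ chosen to give variance one.

**Corollary 2.** *If $d\le n\le d^{3/2}$ and $\ell\le nd^{-4/9}$, then $d_\ell(n)\approx nd^{-2/9}$. On the other hand, $\widetilde O(d)$ samples suffice to distinguish the data from $\mathcal N(0,I_d)$ in linear time, and to recover $u$ in unbounded time.*

Balanced clusters alone have threshold $d^2$, and the outliers lower it to $d^{11/9}$. With $\widetilde O(d^{11/9})$ samples, recovery takes nearly linear time. With fewer samples by a polylogarithmic factor, and constant $\delta>0$, Theorem 2 below rules out degree $d^{7/9-o(1)}$. The bottleneck occurs at overlap $d^{-1/18}$, far beyond the overlap needed for detection.

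## 3 Statistical Computational Lower Bounds

An estimator has *sample degree* at most $\ell$ if it is a sum of square-integrable functions, each depending on at most $\ell$ samples. This class contains the polynomials of degree $\ell$ in arbitrary bounded features of the individual samples. It therefore allows clipping, reweighting and discarding outliers, all of which matter for heavy tails.

**Theorem 2.** *Let $\delta\in(0,1/2]$ and $d\ge L^Cd_\ell(n)/\delta$. Draw $u$ uniformly from $\mathbb S_{d-1}$ and observe at most $n/L$ samples. For $q\in\{1,2\}$, every estimator $F$ of sample degree at most $\ell$ satisfies*

$$\mathbb E\|F-u^{\otimes q}\|^2\ge1-O(1/L).$$

The proof is in Appendix C. The estimator may depend on $\mathcal F$, and the zero estimator has error one. The case $q=2$ shows that the bound is not caused by the sign ambiguity of $u$. When $\delta$ is constant or an inverse power of $L$, Theorems 1 and 2 match up to logarithmic factors.

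**Remark 1.** Some noise is needed before a bound of this kind can reflect computational hardness. At $\delta=0$, lattice reduction recovers suitable discrete planted vectors from $O(d)$ samples [7, 26]. Even with noise, Theorem 2 concerns a restricted class of estimators. Reading degree $\ell$ as time $e^{\widetilde O(\ell)}$ is a standard heuristic, and it has known exceptions [16].

## 4 Conclusion

A single one-dimensional curve, the negentropy of weakly correlated projections, determines the trade-off between dimension, samples and computation in the planted vector setting, as measured by low-degree estimators. Gradient ascent attains this trade-off when it adapts its index at every step.

We have not optimized the logarithmic factors, and the algorithm is not tuned for practice. We do not treat an unknown noise covariance, or the lower bound at $\delta=0$.

## Appendix A. Proof of Lemma 1

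We use standard concentration inequalities [4] freely. We also use the Hermite facts

$$\mathbb E\,h_k\big(ay+\sqrt{1-a^2}Z\big)=a^kh_k(y),\qquad |H_k(y)|\le(|y|+\sqrt k)^k, \tag{2}$$

and the following consequence of Mehler's formula:

$$\sum_{k\ge0}h_k(y)^2z^k\le(1-z^2)^{-1/2}e^{zy^2}\qquad(0\le z<1). \tag{3}$$

Taking $z=R^{-2}$ gives $h_k(y)^2\le3R^{2k}$ whenever $|y|\le R$ and $R\ge2$. By Cauchy–Schwarz,

$$\mathbb E[(3|Z|)^k;|Z|>L]\le1/n\qquad(0\le k\le L). \tag{4}$$

Note that $\mathbb P(|\xi|>t_n)\le1/n\le\mathbb P(|\xi|\ge t_n)$, so $t_n\le\sqrt n$. For $R\ge2$ put

$$\lambda_k(R)=\mathbb E[h_k(\xi);|\xi|<R],\qquad \tau(R)=\mathbb E[\bar\xi^2;|\bar\xi|\ge R].$$

Replacing $\xi$ by $\bar\xi$ changes $\lambda_k(R)$ by at most $4R^k/n$.

**Lemma 2.**

*(a) If $R\ge2$ and $0<b\le1/(LR)$, then*
$$K_n(b)=O\Big(\sum_{k=1}^L\lambda_k(R)^2b^{2k}+b^2\tau(R)+\frac1n\Big).$$

*(b) Let $0<a\le1/2$, $R=L/a$ and $\kappa=K_n(a)+1/n$. Then $a^2\tau(R)\le8\kappa$, and $\lambda_k(R)^2\le\kappa(30R)^{2k}$ for all $k\ge1$.*

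**Proof.** (a) We split according to whether $|\bar\xi|<R$ and use convexity of KL. A value $y$ with $|y|\ge R$ contributes $\frac12(b^2y^2-b^2-\log(1-b^2))\le b^2y^2$.

The event $|\bar\xi|<R$ has probability at least $3/4$. Conditionally on it, KL is at most the $\chi^2$ divergence, which by (2) equals
$$\sum_{k\ge1}b^{2k}\,\mathbb E\big[h_k(\bar\xi)\,\big|\,|\bar\xi|<R\big]^2.$$
The terms with $k>L$ sum to $O(L^{-2L})$. Replacing $\bar\xi$ by $\xi$ in the other terms gives the claim.

(b) Let $Y=a\bar\xi+\sqrt{1-a^2}Z$ and $f(y)=\frac14y^2\mathbf 1\{|y|\ge L\}$. The Donsker–Varadhan inequality gives
$$\mathbb Ef(Y)\le K_n(a)+\log\mathbb Ee^{f(Z)}\le\kappa.$$
Restricting to the event that $Z$ and $\bar\xi$ have the same sign gives $\mathbb Ef(Y)\ge a^2\tau(R)/8$. This proves the first claim, and shows that $\mathbb P(|\bar\xi|\ge R)\le\min\{1,\kappa\}\le\sqrt\kappa$.

For $k\le L$, take $f(y)=h_k(y)\mathbf 1\{|y|\le2L\}$, which is bounded by $B=(3L)^k$. Pinsker's inequality and (4) give $|\mathbb Ef(Y)|\le B\sqrt{2\kappa}+1/n$. If $|\bar\xi|<R$, then $|Y|>2L$ forces $|Z|>L$. Hence (2) and (4) give
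$$|\mathbb Ef(Y)-a^k\lambda_k(R)|\le B\sqrt\kappa+1/n+4L^k/n.$$
Together these yield $a^k|\lambda_k(R)|\le9B\sqrt\kappa$, which suffices. For $k>L$, use $\lambda_k(R)^2\le3R^{2k}\le(30R)^{2k}/n$. ∎

**Proof of Lemma 1.** Suppose first that $n\tau(R)\ge L^{12}da^2$. There are at most $L$ levels $s=2^iR\le t_n$ with $i\ge0$, so one of them satisfies $s^2\mathbb P(|\xi|\ge s)\ge\tau(R)/(4L)$. Since $Q(s)\ge\mathbb P(|\xi|\ge s)/2\ge1/(2n)$, case (T) holds.

Otherwise $nQ(R)\le n\tau(R)/R^2+2\le L^7da^4$. Take $b=a/L^{26}$. Then $nb^2\tau(R)\le da^4$, while (1) gives
$$nK_n(b)\ge L^Cdb^4-\ell\ge(L^{C-104}-L^{26})da^4.$$
By Lemma 2(a), some $k\le L$ has $n\lambda_k(R)^2a^{2k}\ge L^{52k}da^4$. By (4), $|\lambda-(1-\delta)\lambda_k(R)|\le1/n$. Therefore $|\lambda|\ge|\lambda_k(R)|/4$, and (M) holds. ∎

## Appendix B. Proof of Theorem 1

Assume (1). Convexity gives $K_n(1/2)\le1$, so $d_\ell(n)\le16(\ell+n)$. It follows that $n\ge d\ge T$.

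We repeatedly use concentration on the sphere in the following form. Let $w$ be a unit vector in a space of dimension at least $d-1$. Let $y,y'$ be independent random vectors of norm at most one in that space. If the law of $y$ is invariant under the orthogonal maps fixing $w$, then

$$\mathbb P\big(|\langle y,y'\rangle-\langle y,w\rangle\langle y',w\rangle|>\epsilon\big)\le2e^{-d\epsilon^2/3}. \tag{5}$$

### B.1 Gradient Ascent

Let $v$ be a unit vector with overlap $a<1$. Each $\phi'$ is even or odd, so we may assume $\langle u,v\rangle=a$. Write $u=av+cw$, where $c=\sqrt{1-a^2}$ and $w\perp v$ is a unit vector.

**Lemma 3.** *Suppose $a\ge a_0$ and $c\ge1/L$. With probability $1-O(L^{-2})$ over a batch, some index has a nonzero gradient $Uw+\zeta$ with $\zeta\perp w$ and $|U|\ge L^3a\|\zeta\|$.*

**Proof.** For one sample we can write
$$Y=\langle v,x\rangle=a\nu+cZ,\qquad W=\langle w,x\rangle=c\nu-aZ=(cY-Z)/a.$$
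The component of $x$ orthogonal to $v$ and $w$ is standard Gaussian and independent of $(Y,W)$. Apply Lemma 1.

*Case (T).* Take the tail index whose threshold lies in $(as/4,as/2]$. With the required probability, all $|Z_i|\le L$, and at least $nQ(s)$ samples have $|\nu_i|\ge s$. Each of these samples exceeds the threshold.

Let $N\ge nQ(s)$ be the number of samples exceeding the threshold. Since $cas\ge L^2$, each contributes $\phi'(Y)W\ge cs/8$ to $U$. Also $\|\zeta\|\le2\sqrt{Nd}$ with probability $1-e^{-\Omega(d)}$. Thus
$$\frac{U}{\|\zeta\|}\ge\frac{cs\sqrt{nQ(s)}}{16\sqrt d}\ge L^3a.$$

*Case (M).* Take the $k$-th Hermite index, and divide the gradient by the batch size. Put $B=(3L^3)^k$, so that $|\phi'|\le B$. Gaussian integration by parts, (2) and the Hermite recurrence give
$$\mathbb E[H_{k-1}(Y)W\mid\nu]=ca^{k-1}H_k(\nu).$$

The event $|\nu|\ge R$ contributes at most $BQ(R)/a$ to $|\mathbb EU|$, because $|W|\le(2L^3+|Z|)/a$ wherever $\phi'(Y)\neq0$. On the event $|\nu|<R$, removing the cutoff in $\phi'$ costs at most $1/(an)$, by (4). Hence
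$$\big|\mathbb EU-ca^{k-1}\sqrt{k!}\,\lambda\big|\le\frac Ba\Big(\sqrt{Q(R)}+\frac1{\sqrt n}\Big)\le BL^4a\sqrt{d/n}.$$
By (M), $|\mathbb EU|\ge L^{23k}a\sqrt{d/n}$.

Since $\mathbb EW^2\le1$, we have $\operatorname{Var}U\le B^2/n$. Also $\mathbb E\|\zeta\|^2\le B^2d/n$. As $a\sqrt d\ge1$, the claim follows from Chebyshev's and Markov's inequalities. ∎

**Lemma 4.** *If $v_0$ has overlap at least $a_0$, then with probability $1-O(1/L)$ Algorithm 1 returns a subspace within distance $1/L$ of $u$.*

**Proof.** Consider one step from an iterate with overlap $a\ge a_0$. If $c<1/L$, we are done.

Otherwise let $A$ and $A'$ be the largest values of $|\langle\cdot,w\rangle|$ among the normalized gradients of the two batches. By Lemma 3, both are at least $f=L^3a/\sqrt{1+L^6a^2}$. Apply (5) in $v^\perp$ to all pairs, with $\epsilon=L/\sqrt d\le\min\{a^2/L,L^{-6}\}$. The selected gradient $y$ then satisfies $|\langle y,w\rangle|A'\ge AA'-2\epsilon$, so
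$$|\langle y,w\rangle|\ge f-2\epsilon/f.$$

If $a\le1/4$, then $f\ge3a$, and the new overlap $c|\langle y,w\rangle|$ is at least $2a$. If $a>1/4$, then $|\langle y,w\rangle|\ge1-O(L^{-6})$, so $u$ is within $1/L$ of $\operatorname{span}(v,y)$.

Since $a_0\ge d^{-1/4}$, at most $L$ steps are needed. Each step fails with probability $O(L^{-2})$. ∎

### B.2 Initialization

Call a symmetric matrix $M\ne0$ *$\alpha$-good* if $|u^\top Mu|\ge\alpha^2\|M\|$ or $\|Mu\|\ge\alpha\|M\|$.

**Lemma 5.** *Let $\alpha\ge L^4d^{-1/4}$. Let $M_1,\dots,M_L$ be independent $\alpha$-good random matrices whose laws are invariant under conjugation by orthogonal maps fixing $u$. Let $z\sim\mathcal N(0,I_d)$ be independent of them. With probability $1-O(1/L)$, one of the vectors $M_tz$ or $M_t\cdots M_1z$ has overlap at least $\alpha/L^3$.*

**Proof.** Normalize $\|M_t\|=1$, and condition on the numbers $u^\top M_tu$ and $\|M_tu\|$. This preserves independence and invariance.

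Suppose that $\|M_tu\|\ge\alpha$ for some $t$. With probability $1-O(1/L)$ we have $|\langle u,M_tz\rangle|\ge\alpha/L$ and $\|M_tz\|\le L$, which suffices.

Otherwise every $M=M_t$ has $|u^\top Mu|\ge\alpha^2$ and $\|Mu\|<\alpha$. Fix a unit vector $y=bu+y_\perp$ with $b>0$. Then
$$\langle u,My\rangle=b\,u^\top Mu+\langle Mu,y_\perp\rangle.$$
The last term is zero or has a symmetric unimodal density. Such a density is at most $1/(2|x|)$ at $x$. Hence $|\langle u,My\rangle|\ge b\alpha^2/L^2$ with probability $1-O(L^{-2})$.

Invariance also gives $\mathbb E\|My_\perp\|^2\le1/(d-1)$. So with probability $1-O(L^{-2})$, the overlap of $My$ is at least
$$\frac{b\alpha^2/L^2}{b\alpha+L/\sqrt d}\ge\min\{\alpha/L^3,\,3b\}.$$
The overlap of $z$ is at least $1/d$ with probability $1-O(d^{-1/2})$. Iterating $L$ times finishes the proof. ∎

**Lemma 6.** *With probability $1-O(1/L)$, Algorithm 2 lists a vector with overlap at least $a_0$.*

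**Proof.** In the fast mode put $a=a_0=Ld^{-1/4}$. In the slow mode put $a=(T/d)^{1/4}\ge L^4a_0$. In both modes $a\le L^{-2}$ and $T\le da^4$. Let $R=L^3/a$.

**Case 1: $Q(R)\ge T/(nL^3)$, or (T) holds at $a$.** The events in this case have probability $1-O(1/L)$.

In the fast mode, the batch of step 1 contains a sample with $\nu^2\ge R^2=L^4\sqrt d$. The components orthogonal to $u$ all have squared norm within $L\sqrt d$ of $d$. The longest sample therefore has $\nu^2\ge R^2/2$, and its overlap is at least $a$.

In the slow mode, put $(j,s)=(T,R)$ if $Q(R)\ge T/(nL^3)$. Otherwise take $s$ from (T) and put $j=\lceil nQ(s)\rceil\le T$. Either way $js^2\ge L^6da^2$, and the batch contains $j$ samples with $|\nu_i|\ge s$. Sum the first $j$ of them with the signs of the $\nu_i$. The sum has component at least $js$ along $u$, and orthogonal component of norm at most $2\sqrt{jd}$. Its overlap is at least $a$.

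**Case 2: otherwise.** Now $mQ(R)\le2L^{-3}$, and (M) gives a degree $k$ with $m\lambda^2a^{2k}\ge L^{50k}$.

For a perturbed block, put $y_i=\langle u,x_i\rangle$ and $\hat\lambda=\frac1m\sum_ih_k(y_i)$. Call the block *regular* if all $|y_i|\le R$ and $\hat\lambda^2\ge2^{-k-2}\lambda^2$. By (2), the variable $h_k(y_i)\mathbf 1\{|\nu_i|<R\}$ has mean $2^{-k/2}\lambda$ and second moment at most $(2R)^{2k}$. By Chebyshev's inequality and a union bound, a block is regular with probability $1-O(L^{-3})$.

Condition on the $y_i$ of a regular block. Write $v=bu+v_\perp$, $\eta=bb'$ and $\rho=\langle v_\perp,v'_\perp\rangle$. The Hermite addition formula reads
$$\|v\|^kH_k\Big(\frac{\langle v,x_i\rangle}{\|v\|}\Big)=\sum_{j=0}^k\binom kjb^{k-j}H_{k-j}(y_i)\,\|v_\perp\|^jH_j\Big(\frac{\langle v_\perp,x_i\rangle}{\|v_\perp\|}\Big).$$
By orthogonality, $\mathbb ES(v)=\hat\lambda b^k$ and
$$\mathbb E[S(v)S(v')]=\sum_{j=0}^k\gamma_j\eta^{k-j}\rho^j,$$
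where $\gamma_0=\hat\lambda^2$ and, for $j\ge1$,

$$0\le\gamma_j=\frac1{m^2}\binom kj\sum_ih_{k-j}(y_i)^2\le\frac{3\cdot2^kR^{2(k-j)}}m\le\gamma_0L^{-40k}a^{2j}. \tag{6}$$

For independent standard Gaussian $v,v'$, the variables $\eta$ and $\rho$ are independent and symmetric. For even $j\le d$,

$$\mathbb E\eta^j=((j-1)!!)^2,\qquad \mathbb E\rho^j=(j-1)!!\,(d-1)(d+1)\cdots(d+j-3)\le(2jd)^{j/2}. \tag{7}$$

*Fast mode.* The covariance $\Gamma=\sum_{j\ge1}\gamma_j\eta^{k-j}\rho^j$ has $L^2$ norm at most $\hat\lambda^2L^{-30}$, by (6) and (7). For a function $\psi$, the total variance of $\mathbb E_v[\psi(v)S(v)]$ is $\mathbb E[\langle\psi(v),\psi(v')\rangle\Gamma]$.

For $\psi=b,\ v,\ b^2-1,\ vv^\top-I$, the $L^2$ norm of $\langle\psi(v),\psi(v')\rangle$ is at most $1,\ \sqrt d,\ 2,\ 2d$ respectively. With probability $1-O(L^{-2})$, the four deviations from the mean are therefore at most $|\hat\lambda|L^{-13}$ times $1,\ d^{1/4},\ 1,\ d^{1/2}$.

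If $k$ is odd, $\mathbb E_v[vS(v)]$ has mean $k!!\,\hat\lambda u$, so its overlap is at least $a_0$ and we are done. If $k$ is even, the matrix has mean $k(k-1)!!\,\hat\lambda uu^\top$, so it is $\alpha$-good for $\alpha=L^4d^{-1/4}$.

*Slow mode.* Put $\alpha=a/2$ and $D=kT$. Then $D$ is even and $L^{20}\le D\le d/2$. Fix $T$ regular blocks and let $M=\mathbb E_v[vv^\top\prod_tS_t(v)]$. By independence and (6),
$$\Pi:=\mathbb E\prod_tS_t(v)S_t(v')=\sum_{s=0}^D\Pi_s\eta^{D-s}\rho^s,\qquad0\le\Pi_s\le\Pi_0\,2^{T+s}(a^2/L)^s.$$
Put $A_0=\mathbb E[\eta^2\Pi]$, $A_1=\mathbb E[\eta\rho\Pi]$ and $A_2=\mathbb E[\rho^2\Pi]$. These are nonnegative, $A_0>0$, and
$$\mathbb E(u^\top Mu)^2=A_0,\qquad\mathbb E\|Mu\|^2=A_0+A_1,\qquad\mathbb E\|M\|^2=A_0+2A_1+A_2.$$

Only even $s$ contribute to $A_0$ and $A_2$. Let $e_s$ be the $s$-th term of $A_0$. By (7), the $s$-th term of $A_2$ is
$$e_s\,\frac{(s+1)(d+s-1)}{(D-s+1)^2}.$$
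For $s\le D/2$, this is at most $4de_s/T$. For $s>D/2$, use $2^T\le4^s$ and $\mathbb E\eta^{D-s+2}\le(e/D)^s\,\mathbb E\eta^{D+2}$. They give $e_s\le(31/L)^se_0$, so these terms contribute at most $e_0$ to $A_2$. Hence $A_2\le5A_0/a^4$.

Let $X=(u^\top Mu)^2+\alpha^2\|Mu\|^2$. The last bound implies
$$\mathbb E\big[X-2\alpha^4\|M\|^2\big]\ge\tfrac14\mathbb EX.$$
The variable $X$ is a sum of squares of Gaussian polynomials of degree at most $D$. Such polynomials satisfy $\|f\|_4\le3^{D/2}\|f\|_2$ by hypercontractivity [21], so $\mathbb EX^2\le9^D(\mathbb EX)^2$. By Cauchy–Schwarz,

$$\mathbb P(M\text{ is }\alpha\text{-good})\ge\mathbb P\big(X>2\alpha^4\|M\|^2\big)\ge9^{-D}/16\ge e^{-3D}. \tag{8}$$

Repeated perturbation amplifies this probability without new samples. Let $G$ and $G'$ collect the components orthogonal to $u$ of the $2T$ blocks, before and after one perturbation. They are standard Gaussian vectors with correlation $r=1/\sqrt2$, and they are independent of the $y_i$. Borell's reverse hypercontractive inequality [2] states that, for measurable sets $A$ and $B$,
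$$\mathbb P(G\in A,\ G'\in B)\ge\big(\mathbb P(G\in A)\,\mathbb P(G'\in B)\big)^{1/(1-r)}.$$
Here the exponent is at most $4$.

With probability $1-O(L^{-3})$, at least $T$ of the blocks are regular. Fix such values $y_i$. Let $B$ be the set of $G'$ for which some $T$ blocks give a good matrix, and let
$$A=\{G:\mathbb P(G'\in B\mid G)<e^{-15D}\}.$$
Borell's inequality and (8) give $e^{-15D}\mathbb P(A)\ge e^{-12D}\mathbb P(A)^4$. Thus $\mathbb P(A)\le e^{-D}$.

Now average over the $y_i$ and apply Markov's inequality. With probability $1-O(L^{-3})$ over the data, one perturbation yields a good matrix with conditional probability at least $e^{-15D}/2$. The algorithm makes at least $e^{16D}$ independent perturbations.

*Conclusion of Case 2.* In the slow mode, and in the fast mode with even $k$, each $\mathcal M_{k,t}$ contains an $\alpha$-good matrix with probability $1-O(L^{-2})$. Condition on these events and take the first good matrix in each set. These matrices are independent. Their laws are invariant, because goodness is preserved by orthogonal maps fixing $u$. Since $\alpha\ge L^4d^{-1/4}$ and $\alpha/L^3\ge a_0$, Lemma 5 finishes the proof. ∎

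### B.3 Final Selection and Running Time

By Lemmas 4 and 6, with probability $1-O(1/L)$ both runs produce a subspace within $1/L$ of $u$. Then $\langle\hat u,\hat u'\rangle\ge1-2/L^2$.

Each run produces $e^{O(L^2T)}$ subspaces, and $T\le2d/L^{10}$. Each subspace has dimension at most $L+1$, and its law is invariant under orthogonal maps fixing $u$. Project the subspaces onto $u^\perp$ and choose uniformly random orthonormal bases of the projections. Apply (5) with $\epsilon=L^{-3}$ to all pairs of basis vectors from different runs. The union bound fails with probability $e^{-\Omega(d/L^6)}$. Outside this event,
$$|\langle\hat u,\hat u'\rangle-\langle\hat u,u\rangle\langle\hat u',u\rangle|\le2/L^2.$$
Hence $|\langle\hat u,u\rangle|\ge1-4/L^2$.

The number of samples is $O(nL^4)$. In the fast mode, rotational symmetry shows that a sample $x$ contributes $p_0(\|x\|^2)x$ to the vector in step 2, and $p_1(\|x\|^2)xx^\top+p_2(\|x\|^2)I$ to the matrix. The $p_i$ are polynomials of degree at most $L$, computable from Gaussian moments in $L^{O(1)}$ operations. So each matrix–vector product and each gradient costs $\widetilde O(nd)$, and there are $L^{O(1)}$ of them.

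In the slow mode, each matrix is computed by expanding a polynomial of degree at most $LT$ in $d$ variables. The total cost, including the final selection, is $e^{O(L^2T)}\le e^\ell$. ∎

## Appendix C. Proof of Theorem 2

The proof reveals the outliers to the estimator, and then bounds the contribution of the other samples by cumulants. Recall that
$$\operatorname{Cum}(X_0,\dots,X_j)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E\prod_{i\in B}X_i,$$
where $\pi$ ranges over partitions of $\{0,\dots,j\}$. For tensors we apply this entrywise. Cumulants are multilinear, and for $j\ge1$ they vanish if one argument is constant.

### C.1 Two Cumulant Bounds

Let $\theta$ be random and let $\varphi(\theta)$ be a bounded vector. Given $\theta$, let $x_1,\dots,x_N$ be independent with law $P_\theta$. Suppose that $P_\theta\ge\delta P_0$ for a fixed probability measure $P_0$. Define vector-valued signed measures by
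$$\mathcal C_j(A_1\times\dots\times A_j)=\operatorname{Cum}\big(\varphi(\theta),P_\theta(A_1),\dots,P_\theta(A_j)\big).$$
Let $\|\mathcal C_j\|$ be the $L^2(P_0^{\otimes j})$ norm of the density of $\mathcal C_j$, or $\infty$ if there is no density.

**Lemma 7.** *Every $F$ of sample degree at most $\ell$ satisfies*
$$\big(\mathbb E\langle F,\varphi\rangle\big)^2\le\mathbb E\|F\|^2\sum_{j=0}^{\min\{\ell,N\}}\binom Nj\delta^{-j}\|\mathcal C_j\|^2.$$

**Proof.** We may assume $\ell\le N$. By approximation and symmetrization, we may take $F$ to be a U-statistic with a bounded symmetric kernel $f$ of order $\ell$.

Let $f_j^\theta$ be $f$ with $\ell-j$ arguments integrated against $P_\theta$. Let $\tilde f_j^\theta$ be $f_j^\theta$ centered under $P_\theta$ in each argument. Hoeffding's decomposition [13] gives
$$\mathbb E[\|F\|^2\mid\theta]=\sum_{j=0}^\ell\binom\ell j^2\binom Nj^{-1}\|\tilde f_j^\theta\|^2_{L^2(P_\theta^{\otimes j})}.$$

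Expand $\mathbb E[\varphi\,P_\theta^{\otimes\ell}]$ by the moment–cumulant formula, and group the terms by the block containing $\varphi$. This gives
$$\mathbb E\langle F,\varphi\rangle=\sum_{j=0}^\ell\binom\ell j\,\mathbb E_\theta\int\langle f_j^\theta,d\mathcal C_j\rangle.$$
Integrating any one coordinate out of $\mathcal C_j$ gives zero. We may therefore replace $f_j^\theta$ by $\tilde f_j^\theta$. Since $P_\theta\ge\delta P_0$, the integral is at most $\delta^{-j/2}\|\tilde f_j^\theta\|_{L^2(P_\theta^{\otimes j})}\|\mathcal C_j\|$ in absolute value. Cauchy–Schwarz over $j$ and $\theta$ finishes the proof. ∎

**Lemma 8.** *Let $w$ be uniform on $\mathbb S_{d'-1}$. Let $j\ge1$, $r=r_0+\dots+r_j$, and $\mathcal T=\operatorname{Cum}(w^{\otimes r_0},\dots,w^{\otimes r_j})$. Then*
$$\|\mathcal T\|^2\le(j+1)^{2j+2}\,\mathbb E|w_1|^r.$$
*If $r\le d'/2$, then also*
$$\|\mathcal T\|^2\le2^r(2r/d')^{\max\{r/2,\,j\}}.$$

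**Proof.** We have $\|\mathbb Ew^{\otimes i}\|^2=\mathbb Ew_1^i$. By Hölder's inequality, each product of moments in $\mathcal T$ has squared norm at most $\mathbb E|w_1|^r$. The absolute values of the coefficients sum to at most $(j+1)^{j+1}$. This proves the first bound.

For the second bound, assume that $r=2s$ and all $r_i\ge1$, since otherwise $\mathcal T=0$. With $\epsilon=2/d'$,
$$\mathbb Ew^{\otimes2s}=d'^{-s}c(s)\sum_{\mathsf m}\Delta_{\mathsf m},\qquad c(s)=\prod_{i=0}^{s-1}(1+i\epsilon)^{-1}.$$
Here $\mathsf m$ ranges over pairings of the $2s$ positions, and $\Delta_{\mathsf m}$ is the corresponding product of Kronecker deltas. The positions are divided into $j+1$ groups of sizes $r_0,\dots,r_j$. Thus $\mathcal T=d'^{-s}\sum_{\mathsf m}t_{\mathsf m}\Delta_{\mathsf m}$, with
$$t_{\mathsf m}=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}c(s_B).$$
The sum runs over partitions of the groups that split no pair of $\mathsf m$, and $s_B$ is the number of pairs in $B$.

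We expand $c$ in the manner of the monotone walks of Weingarten calculus [20]. Order the $s$ pairs. A *scheme* assigns to each pair a finite, possibly empty, sequence of links to earlier pairs. If $l$ denotes the total number of links, then
$$\sum_{\text{schemes}}z^l=\prod_{i<s}(1-iz)^{-1}\qquad(|z|<1/s).$$
So $\prod_Bc(s_B)$ is the sum of $(-\epsilon)^l$ over the schemes whose links stay inside blocks of $\pi$.

For a fixed scheme, the coefficients of the compatible partitions sum to one if the pairs and links connect all groups, and to zero otherwise. Connectivity requires $s+l\ge j$. Since $2s\epsilon=2r/d'\le1$, it follows that
$$|t_{\mathsf m}|\le(2s\epsilon)^{(j-s)_+}\prod_{i<s}\Big(1-\frac i{2s}\Big)^{-1}\le2^s(2r/d')^{(j-s)_+}.$$

The Gram matrix of the $\Delta_{\mathsf m}$ has nonnegative entries. By Wick's formula, its row sums equal $\mathbb E\|g\|^r\le(2d')^s$, where $g\sim\mathcal N(0,I_{d'})$. There are at most $r^s$ pairings. Therefore
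$$\|\mathcal T\|^2\le d'^{-2s}(2d')^s\,r^s\,4^s(2r/d')^{2(j-s)_+}\le2^r(2r/d')^{\max\{s,j\}}.\qquad∎$$

### C.2 Revealing the Outliers

Choose $a\le1/2$ with $\ell+nK_n(a)\le2\delta L^{-C}da^4$. Put
$$R=L/a,\qquad\kappa=K_n(a)+1/n,\qquad\omega=a^2/L^4,\qquad r_*=d\omega^2/L.$$
Then $R^2\omega=L^{-2}$, $1/\delta\le d$, and

$$\max\{\ell,\ n\kappa/\delta\}\le r_*L^{10-C}. \tag{9}$$

Let $I$ index the non-background samples with $|\nu_i|\ge R$. We condition on $I$ and on $(\nu_i,x_i)_{i\in I}$. Let $V$ be the span of these $x_i$.

The equations $\langle u,x_i\rangle=\nu_i$ determine the projection $u_0$ of $u$ onto $V$. By rotational invariance, the conditional law of $u$ is that of
$$u_0+\sqrt{1-\beta}\,w,\qquad\beta=\|u_0\|^2,$$
where $w$ is uniform on the unit sphere of $V^\perp$. Let $d'=\dim V^\perp$, and let $\mathcal E$ be the event that $d'\ge0.99d$ and $\beta\le\omega$.

We claim that $\mathbb P(\mathcal E)\ge1-O(1/L)$. With probability at least $1-1/L$, no non-background sample has $|\nu_i|>t_n$. By Lemma 2(b), $n\tau(R)\le8n\kappa/a^2\le d\omega/L^2$. Markov's inequality then gives $\|\nu_I\|^2\le d\omega/L$ with probability $1-O(1/L)$. In particular $|I|\le d/100$.

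Let $X$ have rows $x_i$, $i\in I$. Then $XX^\top\succeq GG^\top$ for an $|I|\times(d-1)$ standard Gaussian matrix $G$. With probability $1-e^{-\Omega(d)}$ we have $GG^\top\succeq(d/4)\,\mathrm{Id}$. Hence $\beta=\nu_I^\top(XX^\top)^{-1}\nu_I\le\omega$, which proves the claim.

### C.3 The Remaining Samples

Fix revealed data in $\mathcal E$. Given $u$, the remaining samples are independent. Their planted law $\mathcal G$ is proportional to
$$(1-\delta)\mathcal F|_{(-R,R)}+\delta\,\mathcal N(0,1).$$
Thus Lemma 7 applies with $\theta=u$, $\varphi=u^{\otimes q}$ and $P_0=\mathcal N(0,I_d)$.

Put $\mu_k=\int h_k\,d\mathcal G$ and $\Phi(z)=\sum_{k\ge1}\mu_k^2z^k$. We have $|\mu_k|\le\frac43|\lambda_k(R)|$ for $k\ge1$, so Lemma 2(b) gives the first bound below. Jensen's inequality and (3) give the second:

$$\Phi(2\omega)\le\kappa,\qquad\Phi(z)\le(1-z^2)^{-1/2}e^{R^2z}\quad(0\le z<1). \tag{10}$$

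The Hermite coefficients of $P_u$ of degree $k$ form, isometrically, the tensor $\mu_ku^{\otimes k}$. By Parseval's identity,
$$\|\mathcal C_j\|^2=\sum_{k_1,\dots,k_j\ge1}\mu_{k_1}^2\cdots\mu_{k_j}^2\,\big\|\operatorname{Cum}(u^{\otimes q},u^{\otimes k_1},\dots,u^{\otimes k_j})\big\|^2.$$
If the right side is finite, a density does exist. Indeed, the $L^2$ density with these Hermite coefficients has the same moments as $\mathcal C_j$, and both measures have exponential moments.

Substitute $u=u_0+\sqrt{1-\beta}\,w$ and expand. The resulting terms are orthogonal, because $u_0\in V$ and $w\in V^\perp$. For $j\ge1$ we obtain
$$\|\mathcal C_j\|^2\le\sum_r\Psi_rB_r,\qquad\Psi(z)=\sum_r\Psi_rz^r=\big(\beta+(1-\beta)z\big)^q\,\Phi\big(\beta+(1-\beta)z\big)^j.$$
Here $\Psi_r\ge0$, and $B_r$ is the largest value of $\|\mathcal T\|^2$ in Lemma 8 for the given $j$ and $r$. We now bound the sum in Lemma 7, using $\binom Nj\le n^j/j!$.

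*The term $j=0$.* It equals $\|\mathbb Eu^{\otimes q}\|^2\le\beta+1/d'\le2\omega$.

*Terms with $r\le r_*$.* The second bound of Lemma 8, together with $r^j\le j!\,e^r$, gives
$$B_r\le2^r\Big(\frac{4r}d\Big)^j\Big(\frac{4r_*}d\Big)^{r/2-j}=\Big(\frac r{r_*}\Big)^j\Big(\frac{4\omega}{\sqrt L}\Big)^r\le j!\,r_*^{-j}\omega^r.$$
By (10), $\Psi(\omega)\le2\omega\kappa^j$. By (9), these terms contribute at most
$$2\omega\sum_{j\ge1}\Big(\frac{n\kappa}{\delta r_*}\Big)^j\le\omega.$$

*Terms with $r>r_*$.* By (10),
$$\Psi(z)\le4^j(1-z^2)^{-j/2}e^{jR^2z},$$
and in particular $\Psi(\omega)\le5^j$. Let $z=|w_1|$, whose density is at most $\sqrt d\,(1-z^2)^{(d'-3)/2}$.

If $z\le\omega/2$, then $\sum_{r>r_*}\Psi_rz^r\le2^{-r_*}\Psi(\omega)$. If $z>\omega/2$ and $j\le\ell$, then (9) gives $jR^2z\le dz^2/100$ and $d'-3-j\ge2d/3$. Consequently
$$\sum_{r>r_*}\Psi_r\,\mathbb E|w_1|^r\le5^j2^{-r_*}+4^j\sqrt d\,e^{-d\omega^2/16}\le5^jd\,2^{-r_*}.$$
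By the first bound of Lemma 8 and (9), these terms contribute at most $e^{O(\ell L)}2^{-r_*}\le e^{-L}$ in total.

On $\mathcal E$, the sum in Lemma 7 is therefore $O(L^{-4})$. Conditioning does not increase the sample degree of $F$. Outside $\mathcal E$, we use $|\langle F,u^{\otimes q}\rangle|\le\|F\|$. Averaging over the revealed data and applying Cauchy–Schwarz gives
$$\big(\mathbb E\langle F,u^{\otimes q}\rangle\big)^2\le O(1/L)\,\mathbb E\|F\|^2.$$
Expanding $\mathbb E\|F-u^{\otimes q}\|^2$ proves the theorem. ∎

## Appendix D. Proofs of the Corollaries

Define
$$J(R)=\frac{\tau(R)}{R^2}+\sum_{k\ge1}\lambda_k(R)^2(LR)^{-2k}.$$
For $R\ge2L$, Lemma 2 gives $K_n(1/(LR))=O(J(R)+1/n)$ and $J(R)\le K_n(L/R)+1/n$. Hence

$$d_\ell(n)\approx\inf_{R\ge2L}R^4\big(\ell+nJ(R)\big). \tag{11}$$

**Proof of Corollary 1.** No clipping occurs, since $p\ge1/n$. Let $\mu$ be the largest atom, which is of order $p^{-1/2}$. Put $k_0=3$ for $\mathcal B(p)$ and $k_0=4$ for $\mathcal{BR}(p)$.

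For $R\le\mu$ we have $\tau(R)\ge3/4$, so the objective in (11) is at least $n$. Conversely, $d_\ell(n)\le16(\ell+n)\le32n$.

For $R>\mu$ we have $\tau(R)=0$, and $\lambda_k(R)=0$ for $1\le k<k_0$. The coefficient $|\lambda_{k_0}(R)|$ is of order $p^{1-k_0/2}$, and $|\lambda_k(R)|=O(p(2/\sqrt p)^k)$ for $k\ge2$. So the objective is
$$\approx\ell R^4+np^{2-k_0}R^{4-2k_0}.$$
Its minimum over all $R>0$ is of order $\ell^{1/3}(n/p)^{2/3}$ for $k_0=3$, and of order $\sqrt{\ell n}/p$ for $k_0=4$.

If $n\le\ell/p^2$, these expressions are at least $n$. Otherwise the two terms balance at some $R\ge p^{-1/2}$. The constraints $R>\mu$ and $R\ge2L$ then change the minimum only by a power of $L$. ∎

**Proof of Corollary 2.** No clipping occurs, since $n\ge d$. For $2L\le R\le d^{1/3}$ we have $\tau(R)=d^{-1/3}$. The odd coefficients vanish, $\lambda_2(R)=O(d^{-1/3})$, $|\lambda_4(R)|$ is of order one, and $\lambda_k(R)^2\le3\cdot4^k$. The objective in (11) is therefore
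$$\approx\ell R^4+n\big(d^{-1/3}R^2+R^{-4}\big).$$
The bracket has minimum of order $d^{-2/9}$, attained near $R=d^{1/18}$. At that point $\ell R^4\le nd^{-2/9}$. For $R>d^{1/3}$, the objective exceeds $d^{4/3}\ge nd^{-2/9}$. This proves the formula.

Among $d\log d$ samples, one has squared norm above $d+d^{2/3}/2$ with probability $1-o(1)$. Under $\mathcal N(0,I_d)$ this event has probability $o(1)$. This gives the test.

For recovery, minimize the empirical mean of $\cos(\pi\langle v,x_i\rangle)$ over unit vectors $v$. By symmetrization and contraction [4], its uniform deviation from the population mean has expectation $O(\sqrt{d/n})$, which is $o(1)$ for $n=d\log d$. At overlap $a$, the population mean is
$$(1-\delta)\cos(\pi a)\,e^{-\pi^2(1-a^2)/2}+\delta e^{-\pi^2/2}+o(1).$$
The limiting function has its unique minimum on $[0,1]$ at $a=1$. The minimizer therefore has overlap $1-o(1)$ with probability $1-o(1)$. ∎
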